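# WITHIN-CLUSTER CORRELATION AND THE OPTIMAL RATE OF CONVERGENCE FOR CLUSTER DATA

Claude

*Autonomous unpublished manuscript*

In nonparametric regression for cluster data, within-cluster correlation is usually regarded as affecting the constant in the risk but not the rate. This paper shows that it changes the rate when the measurement error is small. For a varying-coefficient model with cluster-level covariates, categorical individual-level covariates and functional random effects, the minimax risk is determined up to constants for every number of clusters $m$, every cluster size and every level of measurement error. Without measurement error there are six regimes. If the cluster curves have smoothness above $3/2$, three observations per cluster are necessary and sufficient to estimate the entire coefficient functions at the root-$m$ rate. Neither the covariance nor the design density needs to be known. Working-independence smoothers cannot attain the faster rates, and a single continuous individual-level covariate restores the classical exponent. A data-driven estimator and a Gaussian limit for confidence bands are also given.

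*Key words and phrases.* Varying-coefficient models, cluster effect, minimax rate, sparse functional data, working independence.

## 1. Introduction

### 1.1. Preamble

How much can be gained by using the within-cluster correlation when estimating a curve? Lin and Carroll [12] found that conventional kernel estimating equations do best when the correlation is ignored. Welsh, Lin and Carroll [18] found that splines behave differently. Wang [17] constructed a kernel estimator that does benefit from the correlation, and Chen, Fan and Jin [5] studied linear minimax efficiency. In this literature the gain is a constant factor.

The theory of rates gives the same impression. Suppose that $m$ clusters are each observed at $k$ random points, and that the mean curve has smoothness $s$. Cai and Yuan [3] proved that the minimax mean integrated squared error (MISE) has order

$$
m^{-1}+(mk)^{-2s/(2s+1)}. \tag{1.1}
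$$

This rate is attained without using the correlation. It underlies the division of longitudinal data into sparse and dense (Zhang and Wang [20]), according to which root-$m$ estimation needs $k\gtrsim m^{1/(2s)}$. Rates of this form persist in recent extensions [4, 8, 13].

The lower bound in (1.1), however, treats the variance of the measurement error as a fixed positive number. Likewise, the efficiency constant in [17] involves the expected diagonal of the inverse within-cluster covariance matrix. With independent continuous visit times and no measurement error, that expectation is infinite for models as common as the continuous-time AR(1). These results therefore leave open what is possible when measurements are precise relative to the variation between clusters. We answer this question with matching bounds that hold uniformly in the measurement error.

### 1.2. A motivating example

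Suppose that the heights of $m$ children are recorded exactly, each at three random ages, and that growth curves are twice differentiable. The following count is heuristic, but it explains the results.

An age window of length $h$ contains about $mh$ observations. Each has variance of order one, because children differ, so a local average has variance $1/(mh)$. About $mh^2$ children have two visits in the window. Their first differences have variance $h^2$, so an average of these has variance $1/m$. About $mh^3$ children have all three visits there. Their second differences have variance $h^4$, which gives $h/m$.

Differencing loses the local level and slope, but these can be recovered from wider windows. Summing over dyadic $h$ suggests the risk $\log m/m$ with two visits and $1/m$ with three. The fine structure of the mean is thus learned from the rare clusters whose visits nearly coincide.

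We study this effect in the model

$$
\begin{cases}
y_{ij}=X_{ij}^T\mathbf a_i(U_{ij})+\varepsilon_{ij}, & j=1,\dots,k,\ i=1,\dots,m,\\
\mathbf a_i(u)=\mathbf A(u)Z_i+\mathbf e_i(u), & u\in[0,1].
\end{cases}\tag{1.2}
$$

Here $X_{ij}\in\mathbb R^p$ and $Z_i\in\mathbb R^q$ are individual-level and cluster-level covariates, each with first component 1. The $p\times q$ matrix $\mathbf A(\cdot)$ has smoothness $s$ and is to be estimated. The random effects $\mathbf e_i(\cdot)$ have mean zero, mean-square smoothness $r\le s$, and an otherwise unknown law. The errors have variance at most $\sigma^2$, which may be zero. We write $n=mk$.

Model (1.2) with $\mathbf e_i$ constant in $u$ was introduced by Zhang, Fan and Sun [19], who estimated $\mathbf A$ by a local linear fit under working independence. Letting $\mathbf e_i$ vary, as in Guo [7], covers the usual serial correlation models. For instance, $r=1/2$ covers the continuous-time AR(1) process, and $r=3/2$ covers integrated Brownian motion. The case $p=q=1$ is the estimation of a mean curve. Our upper bounds need $X$ to have enough atoms, as it does when the individual-level covariates are categorical, like those in the data of [19]. Theorem 4 shows that this requirement cannot be dropped.

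Section 2 constructs the estimator. Section 3 gives the optimal rates, and Section 4 the limit distribution. Technical conditions and proofs are in the Appendix.

## 2. Estimation procedure

The procedure subtracts from each response a polynomial prediction made from other observations in its cluster, and weights the cluster by the accuracy of that prediction. Adjusting a response by the rest of its cluster is the idea of Wang [17]. Interpolants as control variates, and their use at several resolutions, come from Monte Carlo integration [2, 9].

Let $t=\lceil r\rceil$, $d=\min(t,k-1)$ and $r_a=\min(1,r-a+1)$. Define

$$
\Phi(\delta_1,\dots,\delta_d)=\Big(\sigma^2+\prod_{a=1}^d\delta_a^{2r_a}\Big)^{-1},
$$

an empty product being 1. Throughout, $h$ ranges over $1,1/2,1/4,\dots$.

### 2.1. Estimation of functional coefficients

Let $x_1,\dots,x_p$ be linearly independent atoms of $X$, and fix one of them, $x$. Put

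$$
\vartheta(u)=\mathbf A(u)^Tx,\qquad g_i(u)=x^T\mathbf a_i(u)=Z_i^T\vartheta(u)+x^T\mathbf e_i(u).
$$

We estimate $\vartheta$ for each such $x$, and obtain $\hat{\mathbf A}$ from the $p$ equations $\hat{\mathbf A}^Tx=\hat\vartheta$.

Let $D=\lceil s\rceil$. Let $\mathcal P_h$ be the space of functions that are polynomials of degree less than $D$ on each dyadic interval of length $h$. We use Alpert's orthonormal basis [1]. It consists of a basis $\Psi_0$ of $\mathcal P_1$ and, for each dyadic interval $I$, a set $\Psi_I$ of $D$ functions. These vanish outside $I$, are polynomials of degree less than $D$ on each half of $I$, and are orthogonal to $\mathcal P_1$.

In each cluster, call the first $k_1=\max\{1,\lfloor k/(t+1)\rfloor\}$ observations *targets* and the other $k_2$ *anchors*. There are $N=mk_1\asymp n$ targets in all. If $k\ge2$, then $k_2\ge\max(d,k/2)$.

*Step 1: quadrature.* Let $h_*$ be the largest dyadic number not exceeding $N^{-\gamma}$, where $\gamma=1/2+1/(4s)$. Set

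$$
\langle g,g'\rangle_N=\frac1N\sum_{i=1}^m\sum_{j\le k_1}1(X_{ij}=x)\,g(U_{ij})g'(U_{ij}).
$$

With $C_0$ the constant in the Appendix, let $\mathcal G$ be the event that

$$
(2C_0)^{-1}\int g^2\le\langle g,g\rangle_N\le 2C_0\int g^2\qquad\text{for all }g\in\mathcal P_{h_*}.
$$

Off $\mathcal G$, put $\hat\vartheta=0$. On $\mathcal G$, for each basis function $\psi\in\mathcal P_{h_*}$, define $\tilde\psi\in\mathcal P_{h_*}$ by requiring $\langle\tilde\psi,g\rangle_N=\int\psi g$ for all $g\in\mathcal P_{h_*}$.

*Step 2: prediction.* Let $I$ have midpoint $u_I$ and length $h>h_*$, and let $\eta=4^{-t}$. From the anchors of cluster $i$ with $X=x$, select up to $d$ in turn. The first is the nearest to $u_I$ among those at distance at least $\eta h$. Each later one is the nearest among those at least twice as far from $u_I$ as the preceding one.

Let $\delta_{i1},\dots,\delta_{id}$ be the selected distances, with the value 1 once no eligible anchor remains. Let $P_i$ be the Lagrange interpolant of the selected responses, with $P_i=0$ if there are none. Put $W_i=\Phi(\delta_{i1},\dots,\delta_{id})$.

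*Step 3: weighting.* Let $M=m^{-1}\sum_iW_iZ_iZ_i^T$, and let $\lambda$ be its smallest eigenvalue. For $\psi\in\Psi_I$, put $\phi_{ij}=1(X_{ij}=x)\tilde\psi(U_{ij})$ and

$$
\hat b_\psi=M^{-1}\frac1N\sum_{i=1}^m\sum_{j\le k_1}\phi_{ij}W_iZ_i\{y_{ij}-P_i(U_{ij})\}, \tag{2.1}
$$

provided that

$$
\lambda h^{2s+1}\ge\Lambda(h):=\frac1n+\frac{h^{2r+1}}{m(\sigma^2+h^{2r})}. \tag{2.2}
$$

Otherwise put $\hat b_\psi=0$. For $\psi\in\Psi_0$, use the same formulas with $I=[0,1]$, $h=1$, $P_i=0$ and $W_i=1$. The estimator is $\hat\vartheta=\sum_\psi\hat b_\psi\psi$.

### 2.2. Choice of $r$, $s$ and $\sigma$

Fix $0<r_0\le s_0\le s_1$ with $s_0>1/2$. Consider triples $(r',s',\sigma')$ with $r'\in[r_0,s_1]$, $s'\in[s_0,s_1]$ and $r'\le s'$. Each of $r',s'$ is either its lower endpoint or a multiple of $1/\lceil\log n\rceil$, and $\sigma'$ is a dyadic number in $[n^{-s_1},1]$. Compute the corresponding estimators $\hat{\mathbf A}_1,\dots,\hat{\mathbf A}_L$ from the first $\lceil m/2\rceil$ clusters, and truncate their entries to $[-C_0,C_0]$.

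We choose among them by median-of-means comparisons, in the manner of Lecué and Lerasle [11]. Let $\nu\ge3$ be the smallest odd integer with $2^\nu\ge L^2$. Form $\nu$ equal blocks, as large as possible, from the remaining clusters. Let $T_{ab}$ be the median of the block averages of

$$
\{y_{i1}-X_{i1}^T\hat{\mathbf A}_a(U_{i1})Z_i\}^2-\{y_{i1}-X_{i1}^T\hat{\mathbf A}_b(U_{i1})Z_i\}^2. \tag{2.3}
$$

Let $\check{\mathbf A}$ be the candidate whose index $a$ minimizes $\max_bT_{ab}$. If fewer than $\nu$ clusters remain, put $\check{\mathbf A}=0$.

## 3. Rates of convergence

Write $\operatorname{MISE}(\hat{\mathbf A})=E\int_0^1|\hat{\mathbf A}(u)-\mathbf A(u)|^2du$, where $|\cdot|$ is the Euclidean or Frobenius norm. Constants, including those implicit in $\asymp$ and $\lesssim$, depend only on $r,s,p,q,C_0$ and $x_1,\dots,x_p$. They do not depend on $m$, $k$ or $\sigma$, except that they may depend on $k$ when $k$ is declared fixed.

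Let $V_1,V_2,\dots$ be independent and uniform on $[0,1]$, and let $S_a=V_1+\dots+V_a$. Define

$$
J(h)=E\,\Phi\Big(h+\frac{S_1}k,\dots,h+\frac{S_d}k\Big),\qquad
R=\frac1m+\sum_h\min\Big\{h^{2s},\frac1{nhJ(h)}\Big\}. \tag{3.1}
$$

The quantity $1/J(h)$ is a harmonic mean of within-cluster prediction variances at resolution $h$. The first two theorems show that $R$ is the order of the minimax risk.

**THEOREM 1.** *Under conditions* (1)–(4) *of the Appendix, $\operatorname{MISE}(\hat{\mathbf A})\le CR$ for all $m,k\ge1$ and $0\le\sigma\le1$.*

**THEOREM 2.** *Let the covariates have any law satisfying condition* (1)*, and let the errors be $N(0,\sigma^2)$. For all $m,k\ge1$ and $0\le\sigma\le1$, there is a Gaussian law for $\mathbf e_i$, satisfying condition* (3) *and not depending on $m$ or $\sigma$, such that*

$$
\inf_{\tilde{\mathbf A}}\ \sup_{\mathbf A}\ \operatorname{MISE}(\tilde{\mathbf A})\ge cR.
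$$

*The supremum is over all $\mathbf A$ satisfying condition* (4)*. The infimum is over all estimators, including those that know the laws of the covariates, random effects and errors.*

If $\sigma$ is bounded away from zero, then $J\asymp1$ and $R$ reduces to (1.1). At the other extreme the answer is quite different.

**COROLLARY 1.** *Let $\sigma=0$ and $k\ge3$. The minimax risk has order $m^{-1}+R'$, with $R'$ as follows.*

| Smoothness of random effects | $R'$ | Order of $k$ needed for risk $1/m$ |
|---|---|---|
| $r<1/2$ | $(mk^{2r+1})^{-2s/(2s+1)}$ | $m^{1/\{2s(2r+1)\}}$ |
| $r=1/2$ | $(mk^2\log n)^{-2s/(2s+1)}$ | $m^{1/(4s)}(\log m)^{-1/2}$ |
| $1/2<r<1$ | $(mk^2)^{-s/(s+1-r)}$ | $m^{(1-r)/(2s)}$ |
| $1\le r<3/2$ | $\log n/(mk^{2r})$ | $(\log m)^{1/(2r)}$ |
| $r=3/2$ | $\log\log n/(mk^3)$ | $(\log\log m)^{1/3}$ |
| $r>3/2$ | $0$ | $k=3$ suffices |

*For $k=2$, the formula for $R'$ holds with $r$ replaced by $\min(r,1)$. For $k=1$, the minimax risk has order $m^{-2s/(2s+1)}$.*

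For twice differentiable curves, one, two and three observations per cluster therefore give the minimax risks

$$
m^{-4/5},\qquad \log m/m,\qquad 1/m.
$$

The next corollary describes the passage between exact and noisy measurements.

**COROLLARY 2.** *Let $r>3/2$, $k\ge3$ and $\sigma>0$. Then*

$$
R\lesssim\frac1m+\Big\{\frac{\sigma(\sigma+k^{-r})}{mk}\Big\}^{2s/(2s+1)}. \tag{3.2}
$$

*The two sides have the same order if $r<2$. If $r\ge2$, they differ at most by a power of $\log\{e+1/(\sigma k^r)\}$.*

With bounded clusters, the effective noise variance is thus about $\sigma$, whereas a working-independence smoother faces a variance of order one. The root-$m$ rate survives whenever $\sigma\lesssim m^{-1/(2s)}$.

The faster rates do come from the correlation. Call a linear estimator *label-blind* if the weight of a response depends only on its design point and on the unordered pooled design. Local polynomials, series estimators and splines under working independence, with nonrandom tuning, are of this kind.

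**THEOREM 3.** *Let $p=q=1$ and $m\ge2$. Let $U$ be uniform and the random effects be constant $N(0,1)$ variables. For every $\sigma\ge0$, every label-blind linear estimator has maximal MISE at least $cn^{-2s/(2s+1)}$ under condition* (4)*.*

For fixed $k\ge2$, such estimators are therefore rate-suboptimal at $\sigma=0$ as soon as $r\ge1/2$. The picture reverses when a continuous individual-level covariate has a functional random slope.

**THEOREM 4.** *Fix $k\ge2$ and assume condition* (1)*. Suppose that $\ell\in\{1,2\}$ components of $X$ have a joint conditional density, given $U$, bounded by $C_0$. There is a Gaussian polynomial random effect satisfying condition* (3) *such that, even if $\sigma=0$, the minimax risk under condition* (4) *is, for large $m$, at least*

$$
c\{m(\log m)^{k-1}\}^{-2s/(2s+1)}\quad\text{if }\ell=1,\qquad
cm^{-2s/(2s+1)}\quad\text{if }\ell=2.
$$

Finally, little is lost when the tuning parameters are unknown.

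**THEOREM 5.** *Assume conditions* (1)–(4) *with $r\ge r_0$, $s_0\le s\le s_1$ and $m\ge3$. The estimator of Section 2.2 satisfies*

$$
\operatorname{MISE}(\check{\mathbf A})\le C\Big(R+\frac{\log\log n}{m}\Big),
$$

*where $C$ depends on $r_0,s_0,s_1$ in place of $r,s$.*

REMARK. If $k>t$, doubling $k$ changes $R$ by a bounded factor. By discarding observations, Theorems 1 and 2 therefore extend to nonrandom cluster sizes between $k$ and $2k$. We do not know whether the last term in Theorem 5 can be removed.

## 4. Confidence bands

The bands in [19] rest on a bias estimate and an extreme-value limit. In the root-$m$ regime there is a Gaussian limit with no bias term.

**THEOREM 6.** *Assume conditions* (1)–(4) *with $\sigma=0$. Keep $k$, $\mathbf A$ and all laws fixed, and let $m\to\infty$. If $k\ge3$ and $r>3/2$, then $\sqrt m(\hat{\mathbf A}-\mathbf A)$ converges weakly in $L^2[0,1]$ to a centered Gaussian process. If $k\ge4$ and $r>5/2$, the convergence also holds in the supremum norm.*

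In the second case, take an entry $A_{ab}$ whose limit process is not identically zero. Let $c_\alpha$ be the $1-\alpha$ quantile of the supremum norm of that process. Then $\hat A_{ab}(u)\pm c_\alpha m^{-1/2}$ has asymptotic simultaneous coverage $1-\alpha$ on $[0,1]$. The quantile can be estimated by subsampling clusters [14].

## APPENDIX

For a function $g$ from $[0,1]$ into a Hilbert space, let $\|g\|_{C^r}$ be the smallest number that bounds its derivatives of orders $0,\dots,\lceil r\rceil-1$ and the Hölder constant of the last of them, with exponent $r-\lceil r\rceil+1$. A random process is regarded as a function into $L^2(P)$. The conditions involve a known constant $C_0\ge1$.

(1) The pairs $(X_{ij},U_{ij})$ are i.i.d., the $Z_i$ are i.i.d., and the two families are independent. We have $|X|,|Z|\le C_0$. The eigenvalues of $EZZ^T$ are at least $1/C_0$, and $U$ has a density on $[0,1]$ bounded by $C_0$.

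(2) There are known linearly independent $x_1,\dots,x_p$ such that, for each $x$ among them, $P(X=x,U\in du)=f_x(u)\,du$ with $f_x\ge1/C_0$ on $[0,1]$.

(3) The $\mathbf e_i$ are i.i.d. measurable processes with mean zero and $\|\mathbf e_i\|_{C^r}\le C_0$. The $\varepsilon_{ij}$ are i.i.d. with mean zero and variance at most $\sigma^2\le1$. These two families are independent of each other and of the covariates.

(4) $\|\mathbf A\|_{C^s}\le C_0$, where $0<r\le s$ and $s>1/2$.

The function $\Phi$ decreases in each argument, and changes by a bounded factor when its arguments do. Since $\sum_{a\le d}r_a\le r$, with equality unless $k\le t$, we have

$$
\begin{gathered}
J(h/2)\le4^rJ(h),\qquad J(h)\le\Phi(h,\dots,h)\le(\sigma^2+h^{2r})^{-1},\\
J(h)\asymp(\sigma^2+h^{2r})^{-1}\quad\text{if }kh>1.
\end{gathered}\tag{A.1}
$$

We write $\mathcal D$ for the collection of all covariates. The first three lemmas serve the upper bounds and the fourth the lower bounds.

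**LEMMA 1.** *For $u\in I$, $E[\{g_i(u)-P_i(u)\}^2\mid\mathcal D]\le C/W_i$.*

PROOF. Let $v_1,\dots,v_b$ be the selected design points, and drop the index $i$. For $u\in I$ and $a\ne a'$,

$$
|u-v_a|\le C\delta_a,\qquad |v_a-v_{a'}|\ge\max(\delta_a,\delta_{a'})/2.
$$

The Lagrange basis polynomials are therefore bounded on $I$, and the measurement errors contribute at most $C\sigma^2$.

The interpolation error for $g$ is $g[u,v_1,\dots,v_b]\prod_{a\le b}(u-v_a)$, where the brackets denote a divided difference. Given $\mathcal D$, we have $\|g\|_{C^r}\le C$. If $b<t$, the divided difference is bounded in $L^2(P)$ and $r_1=\dots=r_b=1$. If $b=t$, then

$$
(u-v_t)\,g[u,v_1,\dots,v_t]=g[u,v_1,\dots,v_{t-1}]-g[v_t,v_1,\dots,v_{t-1}].
$$

By the Hermite–Genocchi formula, the right side has $L^2(P)$ norm at most $C|u-v_t|^{r_t}$. In both cases the mean squared interpolation error is at most $C\prod_{a\le d}\delta_a^{2r_a}$. ∎

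**LEMMA 2.** *We have $W_i\le W^*:=C/(\sigma^2+h^{2r})$ and $EW_i\ge cJ(h)$.*

PROOF. The first bound follows from $\delta_{ia}\ge\eta h$. The second is trivial for $k=1$, so let $k\ge2$. Assign an anchor the distance $|U-u_I|$ if $X=x$, and $\infty$ otherwise. On $[0,1/2]$ this distance has a density between $1/C_0$ and $2C_0$.

Suppose that $kh>1$. Split the anchors into $d$ groups, each of size at least $ck$. With probability at least $c$, for every $a\le d$ the $a$th group has a distance in $[\eta4^{a-1}h,\,2\eta4^{a-1}h]$. On this event, induction gives $\delta_{ia}\le2\eta4^{a-1}h\le h$. Hence $W_i\ge\Phi(h,\dots,h)\ge J(h)$.

Suppose that $kh\le1$. Map $(V_1,\dots,V_d)\in[0,1]^d$ to

$$
\delta_a=\eta2^{a-1}(h+S_a/k),\qquad a\le d.
$$

The Jacobian is at least $ck^{-d}$. On the image, $\delta_1\ge\eta h$, $\delta_{a+1}\ge2\delta_a$ and $\delta_d\le1/(2k)$. So if the $d$ smallest anchor distances lie in the image, exactly these anchors are selected.

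One anchor has distance above $1/(2k)$ with probability at least $\max\{1-C_0/k,\,1/(4C_0)\}$. The joint density of the $d$ smallest distances is therefore at least $c\,k_2!/(k_2-d)!\ge c'k^d$ on the image. Integrating over the image, and using $\delta_a\le h+S_a/k$, gives $EW_i\ge cJ(h)$. ∎

Put $Q_\psi(g)=\langle\tilde\psi,g\rangle_N$. Let $\Pi$ be the projection onto $\mathcal P_{h_*}$ for $\langle\cdot,\cdot\rangle_N$, and let $\|\cdot\|_N$ be the associated seminorm.

**LEMMA 3.** *We have $P(\mathcal G^c)\le C/N$. On $\mathcal G$, the function $\tilde\psi$ vanishes outside $I$, $\|\tilde\psi\|_N\le C$, and*

$$
\Pi\vartheta=\sum_\psi Q_\psi(\vartheta)\psi,\qquad \|\Pi\vartheta-\vartheta\|_\infty\le Ch_*^s,
$$

$$
|Q_\psi(\vartheta)|^2\le Ch^{2s+1},\qquad E\{Q_\psi(x^T\mathbf e_i)^2\mid\mathcal D\}\le Ch^{2r+1}.
$$

PROOF. Use an orthonormal polynomial basis on each interval of length $h_*$. The Gram matrix of $\langle\cdot,\cdot\rangle_N$ is block diagonal, and its mean has eigenvalues in $[1/C_0,C_0]$. By Bernstein's inequality, some block deviates from its mean by more than $w\le1$ with probability at most

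$$
Ch_*^{-1}\exp(-cNh_*w^2). \tag{A.2}
$$

Since $\gamma<1$, the first claim follows. Block diagonality gives the support of $\tilde\psi$. Also $\|\tilde\psi\|_N^2=\int\psi\tilde\psi\le C\|\tilde\psi\|_N$, and $Q_\psi(g)=\int\psi\,\Pi g$, which gives the expansion of $\Pi\vartheta$.

On an interval $K$ of length $h_*$, let $T$ be a Taylor polynomial of $\vartheta$ of degree $D-1$. Then

$$
\int_K|\Pi\vartheta-T|^2\le C\|(\vartheta-T)1_K\|_N^2\le Ch_*^{2s+1}.
$$

Equivalence of norms on polynomials gives the uniform bound.

Finally, $|Q_\psi(g)|\le C\|g1_I\|_N$ and $\|1_I\|_N^2\le Ch$. For $\psi\in\Psi_I$, the functional $Q_\psi$ annihilates $\mathcal P_1$. Subtracting Taylor polynomials on $I$, in the mean-square sense for $\mathbf e_i$, proves the last two bounds. For $\psi\in\Psi_0$ no subtraction is needed. ∎

We next construct the least favorable random effect. Rescaling a sufficiently smooth compactly supported orthonormal wavelet [6] gives a nonzero $\zeta\in C^{D+1}(\mathbb R)$, supported in $[0,1]$ and bounded by 1, such that the functions

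$$
\zeta_I(u)=\zeta\{(u-\inf I)/|I|\}
$$

are mutually orthogonal as $I$ ranges over the dyadic intervals. Let $\chi$ be smooth, equal to 1 on $[-1/2,1/2]$ and supported in $(-1,1)$. For a dyadic interval $K$ with midpoint $u_K$ and length $H$, put $\chi_{K,b}(u)=w^b\chi(w)$, where $w=(u-u_K)/H$.

Let $\tau=\lfloor r\rfloor+1$. Let $\beta=1/4$ if $r$ is an integer and $\beta=0$ otherwise. With independent standard normal coefficients $\xi$, define

$$
\begin{gathered}
G=c\Big\{\xi_0+\sum_Kc_{|K|}\Big(\xi_K\zeta_K+\sum_{b=0}^{\tau-1}\xi_{K,b}\chi_{K,b}\Big)\Big\},\\
c_H=\begin{cases}H^r(kH)^\beta,&kH\le1,\\ H^r(kH)^{-1/2},&kH>1.\end{cases}
\end{gathered}\tag{A.3}
$$

At each point, boundedly many terms of each length $H$ are nonzero. Since $c_H\le H^r$, the mean-square derivatives of order less than $t$ are bounded. Moreover,

$$
\begin{aligned}
E|G^{(t-1)}(u)-G^{(t-1)}(u')|^2
&\le C\sum_Hc_H^2H^{-2(t-1)}\min\{1,|u-u'|^2/H^2\}\\
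&\le C|u-u'|^{2(r-t+1)}.
\end{aligned}
$$

For noninteger $r$, the last step sums two geometric series. For integer $r$, it uses $\sum_Hc_H^2H^{-2r}\le C$. Thus $\|G\|_{C^r}\le C_0$ when $c$ is small.

Consider one cluster $y_j=\mu(U_j)+G(U_j)+\varepsilon_j$ with Gaussian errors. Given the design, adding $w\zeta_I$ to $\mu$ produces a Kullback–Leibler divergence of the form $w^2\mathcal I/2$.

**LEMMA 4.** *If $|I|=h$, then $E\mathcal I\le CkhJ(h)$.*

PROOF. Let $N_I$ be the number of design points in $I$. We have $\mathcal I=0$ if $N_I=0$, and shifting the errors gives $\mathcal I\le N_I/\sigma^2$. Also, suppose that a shift of the coefficients $\xi$ changes $G$ by a function agreeing with $\zeta_I$ at all design points. By the data-processing inequality, $\mathcal I$ is at most the squared length of that shift.

In particular, $\mathcal I\le Cc_h^{-2}$. If $kh>1$, these bounds give $E\mathcal I\le Ckh\min(\sigma^{-2},h^{-2r})$, and (A.1) finishes the proof.

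Now let $kh\le1$ and $N_I\ge1$. Order the design points as $v_0,v_1,\dots$ by distance from $u_I$. In this proof put $\delta_a=\min(|v_a-u_I|,1/k)$, with $\delta_a=1/k$ for $a\ge k$. We claim that

$$
\mathcal I\le C(k\delta_\tau)^{-2\beta}(h+\delta_\tau)^{-2(r-\tau+1)}\prod_{a=1}^{\tau-1}(h+\delta_a)^{-2}. \tag{A.4}
$$

If $\delta_\tau\le4h$, this follows from $\mathcal I\le Cc_h^{-2}$. Otherwise choose the dyadic $K\supset I$ of length $H\in(\delta_\tau/4,\delta_\tau/2]$. Let $v_0,\dots,v_b$ be the points at distance less than $\delta_\tau$, so that $b<\tau$. Let $P$ interpolate $\zeta_I$ at these points.

The cutoff $\chi_{K,0}$ equals 1 on $I$ and vanishes at distance $\delta_\tau$ or more from $u_I$. The polynomial $P$ vanishes at its nodes outside $I$. Hence $\chi_{K,0}P$ agrees with $\zeta_I$ at every design point.

For $a\le b$,

$$
|\zeta_I[v_0,\dots,v_a]|\le C\prod_{j=1}^a(h+\delta_j)^{-1}. \tag{A.5}
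$$

To see this, let $v_0,\dots,v_l$ be those of the nodes within distance $h$ of $u_I$. As $\zeta_I$ vanishes at the others, the divided difference equals $F[v_0,\dots,v_l]$, where

$$
F(u)=\zeta_I(u)\prod_{l<j\le a}(u-v_j)^{-1},
$$

extended by zero outside $I$. On $I$ we have $|u-v_j|\ge\delta_j/2\ge h/2$ for $j>l$. Therefore $|F^{(l)}|\le Ch^{-l}\prod_{l<j\le a}\delta_j^{-1}$, which proves (A.5).

Now apply Newton's interpolation formula, using (A.5), $|v_j-u_K|\le CH$ for $j\le b$, and $H/(h+\delta_j)\ge1/5$ for $j\le\tau$. The coefficients of $P$ in powers of $(u-u_K)/H$ are at most

$$
CH^{\tau-1}\prod_{a=1}^{\tau-1}(h+\delta_a)^{-1}.
$$

Dividing by $c_H$ bounds the required shift of the $\xi_{K,b}$, and (A.4) follows.

Factors in (A.4) with index $a\ge k$ are bounded, since they occur only when $k\le\tau$. Combining (A.4) with $\mathcal I\le N_I/\sigma^2$ yields

$$
\mathcal I\le C\sum_{j=1}^k1(U_j\in I)\,(k\delta_\tau)^{-2\beta}\,\Phi(h+\delta_1,\dots,h+\delta_d).
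$$

In the $j$th term, replace $\delta_a$ by the $a$th smallest truncated distance $\delta_a'$ among the other $k-1$ points. This can only increase the term, and the $\delta'_a$ are independent of $U_j$.

The order statistics of $k-1$ uniform variables can be written as $1-\exp\{-\sum_{b\le a}E_b/(k-b)\}$, with independent standard exponential $E_b$. Taking $V_b=1-e^{-E_b}$ shows that the $a$th of them is at least $S_a/(2k)$. Distances have density at most $2C_0$, so we may couple the variables with

$$
\delta'_a\ge cS_a/k,\qquad a\le\min(\tau,k-1).
$$

The factor $(k\delta'_\tau)^{-2\beta}$ equals 1 unless $r$ is an integer and $\tau<k$. In that case it is at most $CV_\tau^{-1/2}$, which is integrable and independent of $S_1,\dots,S_d$, because $d<\tau$. Each of the $k$ terms thus has expectation at most $ChJ(h)$. ∎

PROOF OF THEOREM 1. Lemmas 1 and 2 hold trivially for $\Psi_0$, so all basis functions can be treated together. Let $\mathcal F$ be generated by the $Z_i$, the anchor covariates and the *unordered* set of target covariates. Then $\mathcal G$, $\tilde\psi$, $W_i$ and $M$ are $\mathcal F$-measurable. Given $\mathcal F$, the random effects and the errors, the target covariates are assigned to the $N$ target positions by a uniform random permutation.

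Work on $\mathcal G$ and suppose that (2.2) holds. With $w_i=M^{-1}W_iZ_i$,

$$
\frac1m\sum_iw_iZ_i^T=I_q,\qquad \frac1m\sum_i\frac{|w_i|^2}{W_i}=\operatorname{tr}M^{-1}\le\frac q\lambda. \tag{A.6}
$$

Because $Q_\psi(P_i)=0$, we can write $\hat b_\psi-Q_\psi(\vartheta)=L_1+L_2+L_3$, where

$$
\begin{aligned}
L_1&=\frac1N\sum_{i,j}\phi_{ij}w_i\varepsilon_{ij},\\
L_2&=\frac1N\sum_{i,j}\phi_{ij}w_i(g_i-P_i)(U_{ij})-\frac1m\sum_iw_iQ_\psi(g_i-P_i),\\
L_3&=\frac1m\sum_iw_iQ_\psi(x^T\mathbf e_i).
\end{aligned}
$$

Since $E(\phi_{ij}^2\mid\mathcal F)=\|\tilde\psi\|_N^2\le C$ and $\sigma^2\le1/W_i$, (A.6) gives $E(|L_1|^2\mid\mathcal F)\le C/(N\lambda)$.

The term $L_2$ is a permutation sum minus its mean. For a uniform permutation $\pi$ of $N$ elements, Hoeffding's variance formula [10] implies

$$
\operatorname{var}\sum_lc_{l,\pi(l)}\le\frac2N\sum_{l,l'}c_{l,l'}^2. \tag{A.7}
$$

Apply this to each coordinate, and then average over the random effects and errors using Lemma 1. We obtain

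$$
E(|L_2|^2\mid\mathcal F)\le\frac CN\|\tilde\psi\|_N^2\,\frac1m\sum_i\frac{|w_i|^2}{W_i}\le\frac C{N\lambda}.
$$

The summands of $L_3$ are conditionally independent and centered. Lemmas 2 and 3 give $E(|L_3|^2\mid\mathcal F)\le Ch^{2r+1}W^*/(m\lambda)$.

The three bounds add up to $C\Lambda(h)/\lambda$. When (2.2) fails, $\hat b_\psi=0$ and Lemma 3 applies. Hence, on $\mathcal G$,

$$
E\{|\hat b_\psi-Q_\psi(\vartheta)|^2\mid\mathcal F\}\le C\min\{h^{2s+1},\Lambda(h)/\lambda\}. \tag{A.8}
$$

Next, $EM=EW_1\cdot EZZ^T$ and $E|M-EM|^2\le CW^*EW_1/m$. Chebyshev's inequality and Lemma 2 give

$$
P\{\lambda<cJ(h)\}\le CW^*/\{mJ(h)\}.
$$

As $s\ge r$, we have $h^{2s+1}W^*/m\le C\Lambda(h)$. The right side of (A.8) therefore has expectation at most $C\min\{h^{2s+1},\Lambda(h)/J(h)\}$.

If $kh\le1$, then $\Lambda(h)\le2/n$. If $kh>1$, then (A.1) gives $\Lambda(h)/J(h)\le1/\{nJ(h)\}+Ch^{2r+1}/m$. There are $O(1/h)$ basis functions at resolution $h$, so

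$$
E\Big[1_{\mathcal G}\sum_{\psi\text{ at }h}|\hat b_\psi-Q_\psi(\vartheta)|^2\Big]\le C\min\Big\{h^{2s},\frac1{nhJ(h)}\Big\}+\frac{Ch^{2r}}m. \tag{A.9}
$$

Sum over $h$ and apply Parseval's identity. By Lemma 3, the remaining error is at most $Ch_*^{2s}+CP(\mathcal G^c)\le C/m$. Finally, $\hat{\mathbf A}-\mathbf A$ is a fixed linear image of the $p$ errors $\hat\vartheta-\vartheta$. ∎

PROOF OF THEOREM 2. Let the only nonzero entry of $\mathbf A$ be $A_{11}=\mu$. Take $\mathbf e_i=(G_i,0,\dots,0)^T$, with independent copies $G_i$ of (A.3).

We use Assouad's lemma [16] in the following form. Suppose that $\mu_\omega=\sum_I\omega_Iu_I^\circ$, with orthogonal functions $u_I^\circ$ and signs $\omega_I$. If changing one sign moves the law of the data by at most $1/2$ in total variation, then the minimax risk is at least $c\sum_I\int(u_I^\circ)^2$.

Put $\rho_h^2=\min[h^{2s},1/\{nhJ(h)\}]$. By (A.1), the quantity $nh^{2s+1}J(h)$ tends to zero with $h$, and at least doubles when $h$ doubles. Let $h_0$ be the largest $h$ at which it is at most 1. Then

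$$
\sum_{h\ge h_0}\rho_hh^{-s}\le C,\qquad \sum_{h<h_0}\rho_h^2\le Ch_0^{2s}=C\rho_{h_0}^2.
$$

Take $\mu_\omega=c_1\sum_{|I|\ge h_0}\omega_I\rho_{|I|}\zeta_I$. Since $\|\sum_{|I|=h}\omega_I\zeta_I\|_{C^s}\le Ch^{-s}$, condition (4) holds for small $c_1$.

By Lemma 4, changing one sign gives a divergence of at most $Cc_1^2m\rho_h^2khJ(h)\le Cc_1^2$. Pinsker's inequality and Assouad's lemma bound the risk below by $c\sum_{h\ge h_0}\rho_h^2\ge c'\sum_h\rho_h^2$.

For the term $1/m$, compare the constants $\mu=\pm c_1m^{-1/2}$. Shifting $\xi_0$ in each cluster shows that the divergence is at most $Cc_1^2$, so the risk is at least $c/m$. ∎

PROOF OF COROLLARY 1. Put $z=kh$ and $\varsigma=\sigma k^r$. For every $\sigma$,

$$
J(h)\asymp k^{2r}j(z),\qquad j(z)=E\Big\{\varsigma^2+\prod_{a\le d}(z+S_a)^{2r_a}\Big\}^{-1}. \tag{A.10}
$$

Thus $1/\{nhJ(h)\}\asymp1/\{mk^{2r}zj(z)\}$.

Let $\sigma=0$ and $k\ge3$. By (A.1), the terms of $R$ with $z>1$ sum to $O(1/m)$. For $z\le1$ and $r\le1$, we have $j(z)=\int_0^1(z+v)^{-2r}dv$. This has order $1$, $\log(e/z)$ or $z^{1-2r}$ according as $r$ is below, equal to or above $1/2$. For $1<r\le2$,

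$$
j(z)=\int_0^1(z+v)^{-2}\int_0^1(z+v+w)^{-2(r-1)}\,dw\,dv.
$$

This has order $z^{-1}$, $z^{-1}\log(e/z)$ or $z^{2-2r}$ according as $r$ is below, equal to or above $3/2$. For $r>2$ we have $j(z)\ge cz^{-2}$.

If $r>3/2$, the sum in (3.1) is therefore $O(1/m)$. In the other five cases, $1/\{nhJ(h)\}$ has the respective orders

$$
\frac1{mk^{2r+1}h},\quad \frac1{mk^2h\log(e/z)},\quad \frac{h^{2r-2}}{mk^2},\quad \frac1{mk^{2r}},\quad \frac1{mk^3\log(e/z)}.
$$

In the two logarithmic cases we may replace $\log(e/z)$ by $\log(e/h)$. The two are comparable for $h<k^{-2}$, and the remaining terms sum to $O(1/m)$ either way. Extending the resulting five expressions to $z>1$ also adds only $O(1/m)$. Summing their minima with $h^{2s}$ gives the table.

For $k=2$, the function $J$ depends on $r$ only through $\min(r,1)$, and the same calculation applies. For $k=1$ it is constant. ∎

PROOF OF COROLLARY 2. Let $\theta=\min(r,2)-1>1/2$. For $z\le v\le w\le1$, restrict the expectation in (A.10) to $V_1\le v$ and $V_2\le w$. This gives

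$$
1/j(z)\le C(\varsigma^2+v^2w^{2\theta})/(vw).
$$

If $\varsigma<z\le1$, take $v=z$ and $w=\max(z,\varsigma/z)$. Then $1/\{nhJ(h)\}\le Cw^{2\theta-1}/m$, and these terms sum to $O(1/m)$. If $z\le\min(\varsigma,1)$, take $v=\min(\varsigma,1)$ and $w=1$, which gives $1/J(h)\le C\sigma(\sigma+k^{-r})$. For $z>1$ use (A.1). Summation proves (3.2).

Conversely, $J(h)\le J(0)\le\sigma^{-2}$, and so $R\gtrsim m^{-1}+\{nJ(0)\}^{-2s/(2s+1)}$. If $r<2$, then

$$
j(0)\le E(\varsigma^2+V_1^2V_2^{2\theta})^{-1}\le C\varsigma^{-1}EV_2^{-\theta}\le C/\varsigma.
$$

For general $r$, the product $V_1\cdots V_d$ has density $\log^{d-1}(1/v)/(d-1)!$. Hence $j(0)\le C\varsigma^{-1}\log^{d-1}(e/\varsigma)$ for $\varsigma\le1$. These bounds prove the last two assertions. ∎

PROOF OF THEOREM 3. Condition on the pooled design, and let $w_1,\dots,w_n$ be the weights used at a point $u$. Two given design points share a cluster with probability $\pi=(k-1)/(n-1)\le1/2$. The random effects therefore contribute

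$$
(1-\pi)\sum_lw_l^2+\pi\Big(\sum_lw_l\Big)^2\ge\frac12\sum_lw_l^2
$$

to the mean squared error. The bias does not depend on the labels. So the risk is at least that of the same estimator in ordinary regression with $n$ independent $N(0,1/2)$ errors. There the minimax risk has order $n^{-2s/(2s+1)}$ [15]. ∎

PROOF OF THEOREM 4. Let $X^*=(1,X'^T)^T\in\mathbb R^{\ell+1}$ collect the intercept and the $\ell$ continuous components. Let the corresponding components of $\mathbf e_i$ be polynomials of degree $k-1$ with independent $N(0,c)$ coefficients, and let the others be zero. Again let only $A_{11}=\mu$ vary.

Fix observation $j$ in a cluster. We build a matrix polynomial by the elementary factorization used in tangential interpolation. Start from $B(u)=I_{\ell+1}$. For each $j'\ne j$ in turn, replace $B(u)$ by

$$
B(u)\{I_{\ell+1}-\Gamma+(u-U_{j'})\Gamma\},
$$

where $\Gamma$ is the orthogonal projection onto a line containing $B(U_{j'})^TX^*_{j'}$. The result $B_j$ has degree at most $k-1$ and bounded coefficients, and does not depend on $X_j$. It satisfies

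$$
X_{j'}^{*T}B_j(U_{j'})=0\quad(j'\ne j),\qquad \det B_j(u)=\prod_{j'\ne j}(u-U_{j'}).
$$

Put $v_j=B_j(U_j)^TX_j^*$, which is nonzero almost surely. Adding $B_j(u)v_j/|v_j|^2$ to the random effect raises $y_j$ by one and leaves the other responses unchanged. As in Lemma 4, it follows that $\mathcal I\le C\sum_j1(U_j\in I)|v_j|^{-2}$.

For invertible $B$, radial projection onto a hemisphere and the volume formula for an ellipsoid give

$$
\int_{\mathbb R^\ell}|B^T(1,x'^T)^T|^{-(\ell+1)}dx'=C_\ell/|\det B|.
$$

By the bound on the conditional density and Jensen's inequality,

$$
E(|v_j|^{-2}\mid U_1,\dots,U_k)\le C\prod_{j'\ne j}|U_j-U_{j'}|^{-2/(\ell+1)}.
$$

Call a cluster regular if its design points are at least $m^{-2}$ apart. All clusters are regular with probability $1-O(1/m)$. Moreover, $E\{\mathcal I\,1(\text{regular})\}\le ChL_m$, where $L_m=(\log m)^{k-1}$ if $\ell=1$ and $L_m=1$ if $\ell=2$.

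Take $h\asymp(mL_m)^{-1/(2s+1)}$ and $\mu_\omega=c_1h^s\sum_{|I|=h}\omega_I\zeta_I$. By Pinsker's inequality conditional on the design, neighboring laws are within $Cc_1+O(1/m)$ in total variation. Assouad's lemma gives the lower bound $ch^{2s}$. ∎

PROOF OF THEOREM 5. Round $r$ and $s$ down, and $\sigma$ up, to the grid. The conditions hold for the rounded values. The constants in the proof of Theorem 1 are uniform for $r\ge r_0$ and $s_0\le s\le s_1$.

For $h\ge1/n$, rounding changes $h^{2s}$ and $J(h)$ by bounded factors. Indeed, all arguments of $\Phi$ lie in $[1/n,2]$, their exponents move by at most $2/\log n$, and the product in $\Phi$ is at least $n^{-2s_1}$. The terms with $h<1/n$ contribute $O(1/m)$. So one candidate has MISE at most $CR$.

Condition on the first half of the sample, and put $\Delta_a=E[X^T\{\hat{\mathbf A}_a(U)-\mathbf A(U)\}Z]^2$. By conditions (1) and (2), $\Delta_a\asymp\int|\hat{\mathbf A}_a-\mathbf A|^2$. The variable (2.3) has mean $\Delta_a-\Delta_b$ and second moment at most $C(\Delta_a+\Delta_b)$.

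A median deviates only if half of the blocks do. Chebyshev's inequality therefore gives

$$
P\big[|T_{ab}-\Delta_a+\Delta_b|>w\{C(\Delta_a+\Delta_b)\nu/m\}^{1/2}\big]\le(2/w)^\nu.
$$

Let $\Xi$ be the largest normalized deviation over all pairs. Then $P(\Xi>w)\le(4/w)^\nu$, so $E\Xi^2\le C$. With $\Omega=C\Xi^2\nu/m$, all pairs satisfy

$$
|T_{ab}-\Delta_a+\Delta_b|\le(\Delta_a+\Delta_b)/2+\Omega.
$$

For the selected index $\hat a$ and any $b$,

$$
\tfrac12\Delta_{\hat a}-\tfrac32\Delta_b-\Omega\le T_{\hat ab}\le\max_{b'}T_{bb'}\le\tfrac32\Delta_b+\Omega.
$$

Thus $\Delta_{\hat a}\le6\Delta_b+4\Omega$. Since $L\le C\log^3n$, we have $\nu\le C(1+\log\log n)$, and the result follows. If fewer than $\nu$ clusters remain, the asserted bound exceeds a positive constant and holds for the zero estimator. ∎

PROOF OF THEOREM 6. We have $P(\mathcal G)\to1$ and $h_*^s\le h_*^r=o(m^{-1/2})$. Restrict the expectation defining $J$ to $V_1,V_2\le h$ in the first case, and to $V_1,V_2,V_3\le h$ in the second. This shows that (A.9) is at most $Ch^\kappa/m$, where

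$$
\kappa=2\min(r,2)-3>0\qquad\text{or}\qquad\kappa=2\min(r,3)-4>1,
$$

respectively. The supremum norm of a sum at resolution $h$ is at most $Ch^{-1/2}$ times the Euclidean norm of its coefficients. So, on $\mathcal G$, the part of $\sqrt m(\hat\vartheta-\Pi\vartheta)$ at resolutions below $H$ tends to zero in mean square as $H\to0$, uniformly in $m$ and in the asserted norm. It remains to prove joint asymptotic normality of finitely many coefficients.

Fix $x$ and $\psi$. Condition (2.2) holds with probability tending to one. The functions $F_i=W_iZ_i(g_i-P_i)$ are i.i.d., independent of the target covariates, and have bounded second moments on $I$. Let $\bar F$ be their average. Then

$$
M\hat b_\psi=\frac1N\sum_{i,j}\phi_{ij}(F_i-\bar F)(U_{ij})+Q_\psi(\bar F). \tag{A.11}
$$

The quadrature is exact on $\mathcal P_{h_*}$, so piecewise Taylor expansion gives $Q_\psi(\bar F)=\int\psi\bar F+O_P(h_*^r)$.

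By (A.2), $\tilde\psi$ is uniformly within $o_P(1)$ of its population version. That version is the $L^2(f_x)$ projection of $\psi/f_x$ onto $\mathcal P_{h_*}$, which converges to $\psi/f_x$ in $L^2$. Hence, with $\phi^0_{ij}=1(X_{ij}=x)(\psi/f_x)(U_{ij})$,

$$
N^{-1}\sum_{i,j}(\phi_{ij}-\phi^0_{ij})^2=o_P(1).
$$

The first term of (A.11) is a centered permutation sum. By (A.7), replacing $\phi_{ij}$ by $\phi_{ij}^0$ changes it by $o_P(m^{-1/2})$. Conditioning on $\bar F$ also gives

$$
\frac1N\sum_{i,j}\phi^0_{ij}(\bar F-EF_1)(U_{ij})=\int\psi(\bar F-EF_1)+O_P(1/m).
$$

Put $b_\psi=\int\psi\vartheta$, and note that $\int\psi\,EF_1=(EM)b_\psi$. Combining these facts,

$$
\hat b_\psi-b_\psi=(EM)^{-1}\Big\{\frac1N\sum_{i,j}\phi^0_{ij}(F_i-EF_1)(U_{ij})-(M-EM)b_\psi\Big\}+o_P(m^{-1/2}).
$$

The expression in braces is an average over clusters of i.i.d. centered, square-integrable vectors. The multivariate central limit theorem, applied jointly over finitely many $x$ and $\psi$, completes the proof. ∎
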